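\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathbb V}
\newcommand{\U}{\mathcal U}
\newcommand{\Hm}{\mathcal H^1}
\newcommand{\ball}{{\rm B}}
\newcommand{\stsl}[1]{|\nabla #1|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\grph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Liplsc}{Liplsc}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Argmin}{Argmin}

\title{\bf On Lipschitz semicontinuity properties of variational systems with degenerate points}
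\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Uderzo derives the Lipschitz lower semicontinuity of the solution mapping to a parameterized generalized equation from a lower bound on the strong slope of a displacement function, imposed at every nearby non-solution. This paper determines on which sets that bound may fail. Under qualitative assumptions, which are automatic in Uderzo's setting and allow critical points, the answer depends on how far a curve can travel while having a given length outside the degenerate set. The resulting condition is sufficient in complete metric spaces. In every Banach space it is also necessary for all systems with the given degenerate sets to be Lipschitz lower semicontinuous, and it yields the exact worst modulus. Its natural analogue, in which the slope itself is integrated along curves, is shown to be insufficient already in the plane. A corresponding calmness theorem and an application to parametric optimization are included.
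\end{abstract}

\section*{0\quad Introduction}

An implicit function theorem turns infinitesimal information on an equation into information on solutions that one cannot compute. The infinitesimal information is a nondegeneracy condition. For nonsmooth data it is usually imposed throughout a neighbourhood, so that a sequence of saddle points of the residual approaching the reference solution is enough to violate it. It is therefore natural to ask how much degeneracy such a theorem can tolerate.

This question is studied here for the {\it parameterized generalized equation}
$$
 \hbox{find $x\in X$ such that } f(p,x)\in F(p,x), \leqno(\mathcal{GE}_p)
$$
where $P$, $X$, $Y$ are metric spaces, $f:P\times X\longrightarrow Y$ is the {\it base}, and the closed-valued mapping $F:P\times X\longrightarrow 2^Y$ is the {\it field}. Its solution mapping, or {\it variational system},
$$
 G(p)=\{x\in X:\ f(p,x)\in F(p,x)\},
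$$
is described by the zeros of $d[f,F](p,x)=\dist(f(p,x),F(p,x))$.

The starting point is \cite[Theorem 2.1]{Uder14}. Let $\bar x\in G(\bar p)$ and let $X$ be complete. Assume that, locally, $f(p,\cdot)$ is continuous and $F(p,\cdot)$ is upper semicontinuous, that $f(\cdot,\bar x)$ is calm at $\bar p$, and that $F(\cdot,\bar x)$ is Lipschitz lower semicontinuous at $(\bar p,f(\bar p,\bar x))$. That theorem gives the Lipschitz lower semicontinuity of $G$ at $(\bar p,\bar x)$ provided that, for some $c>0$,
\begin{equation}\label{eq:old}
 |\nabla_x d[f,F]|(p,x)\ge c\quad\hbox{for all $(p,x)$ near $(\bar p,\bar x)$ with $d[f,F](p,x)$ small and positive.}
\end{equation}
A companion result, \cite[Theorem 3.1]{Uder14}, concerns calmness.

Uniform bounds like (\ref{eq:old}) come from error bound theory (see \cite{AzeCor04,Ioff00}) and remain the basic tool in recent work (see \cite[Lemma 2.1]{Uder26}). They imply an error bound that is uniform in $p$, a property analyzed in depth in \cite{CuoKru21} and much stronger than Lipschitz lower semicontinuity. Several refinements are known. The bound may vary with the level or with the distance from a set \cite{CorMot08}, or be tested only in relevant directions \cite{GfrOut16}. Under compactness and continuity assumptions one can follow curves of descent for the lower semicontinuous envelope of the slope \cite{DrIoLe15}, but that envelope does not distinguish the degenerate set from its closure. There are also nonlocal criteria \cite{CiFaKr19,Krug15}, some of them exact, in which a point is compared with points at a positive distance from it, such as the solutions themselves. To the author's knowledge, the sets on which the infinitesimal bound (\ref{eq:old}) may fail have not been determined.

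Suppose that the bound is known only outside a Borel set $E_p$. Let $r_{E_p}(\bar x,t)$ be the supremum of the distances from $\bar x$ reached by curves that start at $\bar x$ and have length less than $t$ outside $E_p$. The main result, Theorem \ref{thm:main}, has the following pattern:
$$
\begin{tabular}{|c|}\hline
displacement at $\bar x$\\ less than\\ $c\tau\, d(p,\bar p)$\\ \hline
\end{tabular}
\ \wedge\
\begin{tabular}{|c|}\hline
$c$-nondegeneracy\\ outside $E_p$\\ (Definition \ref{def:nd})\\ \hline
\end{tabular}
\ \wedge\
\begin{tabular}{|c|}\hline
$r_{E_p}(\bar x,\tau d(p,\bar p))$\\ $=O(d(p,\bar p))$\\ \hline
\end{tabular}
\ \Longrightarrow\
\begin{tabular}{|c|}\hline
Lipschitz lower\\ semicontinuity\\ of $G$\\ \hline
\end{tabular}
$$
No quantitative assumption is made inside $E_p$, which may be dense and may contain critical points. The case $E_p=\varnothing$ contains Uderzo's theorem. By Theorem \ref{thm:conv}, in a Banach space the third box cannot be weakened for any family $(E_p)$, and the estimate of the modulus is attained. Necessity is meant here for the class of systems with prescribed degenerate sets, not for each single system. Theorem \ref{thm:pu} adds that, in finite dimensions, a slope that vanishes at no non-solution needs to satisfy (\ref{eq:old}) only almost everywhere on each curve.

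These results cannot be obtained by integrating the slope along a curve of descent, as Example \ref{ex:barbs} shows. The proofs use instead a variational principle whose minimizer avoids countably many prescribed compact sets. Two ideas are borrowed. One is the Baire category approach to variational principles of Deville, Godefroy and Zizler \cite{DeGoZi93}. The other is the construction of Lipschitz functions that are almost flat near a compact set by means of weighted lengths, which is found in the work of Bate \cite{Bate20} and of Aliaga, Gartland, Petitjean and Proch\'azka \cite{AGPP22} on purely unrectifiable sets.

Section \ref{sec:pre} collects the definitions and proves the descent estimates. Section \ref{sec:lsc} contains the main result, its converse and the examples. Section \ref{sec:calm} deals with calmness and Section \ref{sec:opt} with parametric optimization.

As for notation, $\ball(x,r)$ is a closed ball and $\ball(A,r)=\{x:\dist(x,A)\le r\}$. The function $\iota(\cdot,A)$ equals $0$ on $A$ and $+\infty$ elsewhere, while $\chi_A$ equals $1$ on $A$ and $0$ elsewhere. The Lebesgue measure of $A\subseteq\R$ is $|A|$. The one-dimensional Hausdorff measure is $\Hm$, and $\Hm_\infty(A)$ is the infimum of $\sum_i\diam A_i$ over all countable covers of $A$. Lower semicontinuous is shortened to l.s.c. The point $\bar p$ is assumed not to be isolated in $P$. Results of \cite{Uder14} are numbered as in the arXiv version.

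\section{Preliminaries from variational analysis}\label{sec:pre}

\subsection{Lipschitzian properties and slopes}

\begin{definition}
Let $G:P\longrightarrow2^X$ and $\bar x\in G(\bar p)$. The mapping $G$ is {\it Lipschitz l.s.c.} at $(\bar p,\bar x)$ if
$$
 \Liplsc G(\bar p,\bar x)=\limsup_{p\to\bar p}\frac{\dist(\bar x,G(p))}{d(p,\bar p)}<+\infty .
$$
It is {\it calm} at $(\bar p,\bar x)$ if there is $\ell>0$ such that $\dist(x,G(\bar p))\le\ell\,d(p,\bar p)$ for all $(p,x)\in\grph G$ near $(\bar p,\bar x)$. The infimum of such $\ell$ is denoted by $\clm G(\bar p,\bar x)$.
\end{definition}

A complete metric space $X$ is isometric to a closed subset of a Banach space $\V\ne\{0\}$. Any one such embedding is fixed from now on. If $X$ is given as a closed subset of $\R^n$, then $\V=\R^n$. Functions $\psi:X\longrightarrow[0,+\infty]$ are extended by $+\infty$ to $\V$. This changes neither their lower semicontinuity nor their {\it strong slope}
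$$
 \stsl\psi(x)=\limsup_{z\to x}\frac{\max\{\psi(x)-\psi(z),0\}}{\|x-z\|},\qquad x\in\dom\psi=\{\psi<+\infty\}.
$$
The following immediate fact is used repeatedly:
\begin{equation}\label{eq:fermat}
 \hbox{if $x$ minimizes $\psi+g$ and $g$ is $m$-Lipschitz near $x$, then $\stsl\psi(x)\le m$.}
\end{equation}

\subsection{Length outside a set}

A {\it curve} is a Lipschitz mapping $\gamma:[0,T]\longrightarrow\V$ parameterized by arc length. Its image is also denoted by $\gamma$. For a Borel function $\rho\ge0$ on $\V$, set
$$
 \int_\gamma\rho=\int_0^T\rho(\gamma(t))\,dt,\qquad
 D_\rho(x,z)=\inf\Big\{\int_\gamma\rho:\ \gamma\hbox{ is a curve from $x$ to $z$}\Big\}.
$$
By reparameterization, $D_\rho(\gamma(0),\gamma(T))\le\int_0^T\rho(\gamma(t))\,dt$ for every $1$-Lipschitz $\gamma$. A Borel set $E$ is {\it purely unrectifiable} if $\int_\gamma\chi_E=0$ for every curve $\gamma$. By the area formula, this amounts to $\Hm(E\cap\gamma)=0$ for every $\gamma$.

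\begin{definition}
Let $E\subseteq\V$ be a Borel set. Denote by $d_E$ the pseudometric $D_\rho$ with $\rho=\chi_{\V\setminus E}$, write $d_E(x,A)=\inf_{z\in A}d_E(x,z)$, and set
$$
 r_E(\bar x,t)=\sup\{\|x-\bar x\|:\ x\in\V,\ d_E(\bar x,x)<t\},\qquad t>0 .
$$
A set is {\it $E$-null} if it has countable covers with arbitrarily small sum of $d_E$-diameters.
\end{definition}

A closely related pseudometric is studied in \cite[Section 5]{AGPP22}. Since $d_E(x,z)\le\|x-z\|$, every $\Hm$-null set is $E$-null. So is every countable union of convex subsets of $E$, or of connected smooth manifolds contained in $E$.

\begin{lemma}\label{lem:reach}
(i) One has $r_E(\bar x,t)\le t+\sup_\gamma\Hm_\infty(E\cap\gamma)$. In particular, $r_E(\bar x,t)=t$ if $E$ is purely unrectifiable.

(ii) If $E$ is a union of sets with diameters at most $\alpha$ and mutual distances at least $\beta>0$, then $r_E(\bar x,t)\le t+\alpha\max\{1,2t/\beta\}$.
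\end{lemma}

\begin{proof}
Let $\gamma$ join $\bar x$ to $x$ with length less than $t$ outside $E$. The $1$-Lipschitz function $\|\cdot-\bar x\|$ takes all values of $[0,\|x-\bar x\|]$ on $\gamma$. Hence $\|x-\bar x\|\le t+\Hm_\infty(E\cap\gamma)$, which gives (i).

In case (ii), suppose that $\gamma$ meets $N\ge2$ of the given sets. For each of them, say $A$, the function $\dist(\cdot,A)$ takes all values of $(0,\beta/2)$ on $\gamma$. The sets $\{0<\dist(\cdot,A)<\beta/2\}$ are pairwise disjoint and miss $E$, so $N\beta/2<t$. Thus, in all cases, $\Hm_\infty(E\cap\gamma)\le\alpha\max\{1,2t/\beta\}$.
\end{proof}

\subsection{A variational principle avoiding compact sets}

Let $0<a\le b$ and let $\rho:\V\longrightarrow[a,b]$ be a Borel function. Denote by $\U(\rho)$ the set of bounded functions $g:\V\longrightarrow\R$ such that
$$
 |g(x)-g(z)|\le D_\rho(x,z),\qquad\forall x,z\in\V .
$$
This set is convex, and complete for the uniform distance. It contains all bounded $a$-Lipschitz functions and is stable under composition with $1$-Lipschitz functions from $\R$ to $\R$. If $\rho\le m$ on a ball, then its elements are $m$-Lipschitz on that ball.

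In the next lemma no semicontinuity of $\rho$ is assumed. What matters is that $\rho$ takes its least value on $C$.

\begin{lemma}\label{lem:approx}
Let $C\subseteq\V$ be compact, with $\rho=a$ on $C$. Let $\rho_n=a$ on $\{\dist(\cdot,C)<1/n\}$ and $\rho_n=\rho$ elsewhere. Then every $g\in\U(\rho)$ is the uniform limit of functions $g_n\in\U(\rho_n)\subseteq\U(\rho)$.
\end{lemma}

\begin{proof}
Set $g_n(x)=\inf_z[g(z)+D_{\rho_n}(z,x)]$. Then $\inf g\le g_n\le g$ and $g_n\in\U(\rho_n)$. If the convergence is not uniform, there are $\eta>0$ and, along a subsequence, curves $\gamma_n:[0,T_n]\longrightarrow\V$ with
$$
 g(\gamma_n(T_n))-g(\gamma_n(0))>\int_{\gamma_n}\rho_n+\eta .
$$
Since $aT_n\le2\sup|g|$, one may assume that $T_n\to T$. Replace $\gamma_n$ with the $1$-Lipschitz mapping $t\mapsto\gamma_n(\min\{t,T_n\})$ on $[0,T]$, and define
$$
 u_n(t)=g(\gamma_n(t))-g(\gamma_n(0))-\int_0^t\rho_n(\gamma_n(s))\,ds,\qquad
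 \lambda_n(t)=\min\{1,\dist(\gamma_n(t),C)\}.
$$
These functions are uniformly bounded and equi-Lipschitz, and $u_n(T)\ge\eta-2b|T-T_n|$. Along a further subsequence they converge uniformly to Lipschitz functions $u$ and $\lambda$, with $u(0)=0$ and $u(T)\ge\eta$. A contradiction will follow from $u'\le0$ almost everywhere.

Let $K=\{\lambda=0\}$. If $[s,t]$ misses $K$, then for large $n$ one has $\rho_n=\rho$ on $\gamma_n([s,t])$. As $g\in\U(\rho)$, this gives $u_n(t)\le u_n(s)$. Hence $u'\le0$ almost everywhere outside $K$.

For $t\in K$ one has $\dist(\gamma_n(t),C)\to0$, so the sequence $(\gamma_n(t))$ is relatively compact. By the Arzel\`a--Ascoli theorem, a subsequence of $(\gamma_n)$ converges on $K$ to a $1$-Lipschitz mapping $\gamma:K\longrightarrow C$. Extend $\gamma$ affinely across the gaps of $K$, which keeps it $1$-Lipschitz. For $s<t$ in $K$, since $\rho_n\ge a$ and $\rho=a$ on $C$, one obtains
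$$
 u(t)-u(s)\le g(\gamma(t))-g(\gamma(s))-a(t-s)\le\int_s^t[\rho(\gamma(\xi))-a]\,d\xi\le b\,\big|[s,t]\setminus K\big| .
$$
Thus $u'\le0$ at every density point of $K$ at which $u$ is differentiable, hence almost everywhere in $K$.
\end{proof}

\begin{lemma}\label{lem:vp}
Let $\psi:\V\longrightarrow[0,+\infty]$ be l.s.c., let $x_0\in\dom\psi$, and let $C_1,C_2,\dots$ be compact sets. Suppose that each set
$$
 \mathcal B_k=\{g\in\U(\rho):\ \psi+g\hbox{ has no global minimizer in }C_k\}
$$
is dense in $\U(\rho)$. Then for every $\eta>0$ there are $g\in\U(\rho)$ and a global minimizer $z$ of $\psi+g$ such that
$$
 z\notin\bigcup_kC_k\qquad\hbox{and}\qquad\psi(z)+D_\rho(x_0,z)\le\psi(x_0)+\eta .
$$
\end{lemma}

\begin{proof}
By compactness, $g\in\mathcal B_k$ if and only if $\inf_{C_k}(\psi+g)>\inf_\V(\psi+g)$. So $\mathcal B_k$ is open. For $\alpha>0$ let $M(g,\alpha)=\{\psi+g\le\inf(\psi+g)+\alpha\}$, and define
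$$
 \mathcal A_k=\{g\in\U(\rho):\ \diam M(g,\alpha)\le2/k\hbox{ for some }\alpha>0\}.
$$
This set is open, because $M(g',\alpha/3)\subseteq M(g,\alpha)$ whenever $\sup|g'-g|\le\alpha/3$.

To see that $\mathcal A_k$ is dense, take $g\in\U(\rho)$ and $t\in(0,1)$, and put $\alpha=ta/(2k)$. Choose $y$ at which $\psi+(1-t)g$ is less than its infimum plus $\alpha$. The function
$$
 g'=(1-t)g+ta\min\{1,\|\cdot-y\|\}
$$
belongs to $\U(\rho)$. Every $x\in M(g',\alpha)$ satisfies $ta\min\{1,\|x-y\|\}<2\alpha$, that is, $\|x-y\|<1/k$. So $g'\in\mathcal A_k$, and $g'\to g$ uniformly as $t\to0$.

Let $g_0=\min\{D_\rho(x_0,\cdot),\psi(x_0)+2\eta\}\in\U(\rho)$. Baire's theorem provides $g\in\bigcap_k(\mathcal A_k\cap\mathcal B_k)$ with $\sup|g-g_0|\le\eta/2$. The nonempty closed sets $M(g,\alpha)$ are nested and their diameters tend to $0$ with $\alpha$. So they have a common point $z$, which minimizes $\psi+g$ and lies in no $C_k$. Comparison with $x_0$ gives $\psi(z)+g_0(z)\le\psi(x_0)+\eta$. As $\psi\ge0$, this forces $g_0(z)=D_\rho(x_0,z)$.
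\end{proof}

\subsection{Descent in the presence of degenerate points}

In this subsection $X$ is complete, $\bar x\in X$ and $\delta,c>0$ are fixed, and $\psi:X\longrightarrow[0,+\infty]$ is l.s.c. on $\ball(\bar x,\delta)$. Define
\begin{align*}
 W&=\{x\in X:\ d(x,\bar x)<\delta,\ 0<\psi(x)\le\delta\},\\
 S&=\{x\in X:\ \psi(x)=0\}\cup\{x\in\V:\ \|x-\bar x\|\ge\delta\},\\
 \Delta&=\{x\in W:\ \stsl\psi(x)<c\},\\
 \Sigma&=\{x\in W:\ \exists\,x_n\in W\hbox{ with }x_n\to x,\ \stsl\psi(x_n)\to0\}.
\end{align*}
The set $S$ is closed. Points of $\Delta$ are called {\it degenerate} and points of $\Sigma$ {\it critical}.

\begin{definition}\label{def:nd}
Given a Borel set $E\subseteq\V$, the function $\psi$ is {\it $c$-nondegenerate outside $E$} on $\ball(\bar x,\delta)$ if:

(N1) $\Delta\subseteq E$;

(N2) no point of $W$ is a local minimizer of $\psi$;

(N3) $\Sigma$ is $E$-null;

(N4) $\Delta\setminus\inte E$ is $\sigma$-compact, the interior being taken in $\V$, and every sequence $(x_n)$ in $W$ with $\stsl\psi(x_n)\to0$ and $\inf_n\dist(x_n,S)>0$ has a convergent subsequence.
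\end{definition}

In the arguments of this subsection, $\psi$ is redefined as $+\infty$ outside the closed set $\{x\in X\cap\ball(\bar x,\delta):\psi(x)\le\delta\}$. The new function is l.s.c. on $\V$, its domain is closed, and $W=\dom\psi\setminus S$. Slopes and local minimality at points of $W$ are unchanged.

\begin{remark}\label{rem:nd}
(i) If $\stsl\psi\ge c$ on $W$, then (N1)--(N4) hold with $E=\varnothing$.

(ii) The set $\Delta$ is an $F_\sigma$ set. Indeed, $W$ is one, and $\Delta=W\cap\bigcup_kN_k$, where
$$
 N_k=\{x:\ \psi(x)\le\psi(z)+c(1-1/k)\|x-z\|\hbox{ whenever }\|z-x\|<1/k\}
$$
is closed by lower semicontinuity. So the first part of (N4) follows from (N1) if $E$ is the union of an open set and a $\sigma$-compact set. Moreover, {\it all of (N4) is automatic when $X\cap\ball(\bar x,\delta)$ is compact}, in particular in finite dimensions.

(iii) Condition (N3) holds if $\Sigma$ is countable. It also holds if $\psi$ is semialgebraic and $\Sigma\subseteq E$, because $\Sigma$ is then a finite union of connected smooth manifolds.
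\end{remark}

\begin{proposition}\label{pro:descent}
If $\psi$ is $c$-nondegenerate outside $E$ on $\ball(\bar x,\delta)$, then
$$
 c\,d_E(x_0,S)\le\psi(x_0)\qquad\hbox{for all $x_0\in X$ with $\psi(x_0)\le\delta$.}
$$
\end{proposition}

\begin{proof}
One may assume that $x_0\in W$, since otherwise $x_0\in S$.

{\it Step 1.} Let $S'\supseteq S$ be closed, and suppose that $\stsl\psi\ge\epsilon$ on $W\setminus S'$ for some $\epsilon\in(0,c]$. It is claimed that for all $x\in\dom\psi$ and $\sigma>0$ there is $z\in S'$ with
\begin{equation}\label{eq:step}
 \psi(z)+c\,d_E(x,z)\le\psi(x)+\sigma .
\end{equation}
Take $\theta\in(0,1)$, and let $\rho=\theta\epsilon$ on $E$ and $\rho=\theta c$ elsewhere. By (N4), the set $\Delta\setminus(\inte E\cup S')$ is a countable union of compact sets $C_k$. By (N1), $\rho=\theta\epsilon$ on each $C_k$. Lemma \ref{lem:approx} shows that the functions which are $\theta\epsilon$-Lipschitz near every point of $C_k$ are dense in $\U(\rho)$. These functions belong to $\mathcal B_k$ by (\ref{eq:fermat}).

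Let $g$ and $z$ be given by Lemma \ref{lem:vp}, applied at $x$ with $\eta=1-\theta$. Suppose that $z\notin S'$. Then $z\in W$ and $\stsl\psi(z)\le\theta c$, so $z\in\Delta$. As $z$ lies in no $C_k$, it lies in $\inte E$. But then $g$ is $\theta\epsilon$-Lipschitz near $z$, whence $\stsl\psi(z)<\epsilon$, a contradiction. So $z\in S'$. Since $D_\rho\ge\theta c\,d_E$ and $\psi\ge0$, one has
$$
 \psi(z)+c\,d_E(x,z)\le\frac{\psi(x)+1-\theta}{\theta},
$$
which gives (\ref{eq:step}) if $\theta$ is close to $1$.

{\it Step 2.} Fix $\eta>0$ and let $\Sigma_\eta=\{x\in\Sigma:\dist(x,S)\ge\eta\}$. This set is compact. Indeed, given $x_n\in\Sigma_\eta$, choose $x_n'\in W$ within $1/n$ of $x_n$ and with slope less than $1/n$. By (N4) a subsequence converges, and its limit belongs to $\Sigma_\eta$ because $\dom\psi$ is closed.

In (N3) the covering sets may be taken open, by enlarging them slightly, and passing to closures does not change $d_E$-diameters. Hence $\Sigma_\eta$ is the union of $m\ge0$ nonempty compact sets $K_1,\dots,K_m$ whose $d_E$-diameters have sum less than $\eta$. On $K_i$ the function $\psi$ attains its minimum, at a point that is not a local minimizer by (N2). So there is $y_i$ with
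$$
 \dist(y_i,K_i)\le\eta/m,\qquad\psi(y_i)<\min_{K_i}\psi .
$$
By lower semicontinuity and compactness, there is $\sigma\in(0,\eta/(m+1))$ such that
\begin{equation}\label{eq:gap}
 \psi>\psi(y_i)+m\sigma\quad\hbox{on }\ball(K_i,\sigma),\qquad i=1,\dots,m .
\end{equation}
Put $S'=\ball(S,\eta)\cup\bigcup_i\ball(K_i,\sigma)$. The slope is bounded away from zero on $W\setminus S'$. Otherwise (N4) would give a point of $\Sigma_\eta$ at distance at least $\sigma$ from $\Sigma_\eta$. So Step 1 applies to $S'$.

{\it Step 3.} Given $x_{j-1}$, choose $z_j\in S'$ satisfying (\ref{eq:step}) with $x=x_{j-1}$. If $z_j\in\ball(S,\eta)$, stop. Otherwise $z_j\in\ball(K_{i_j},\sigma)$ for some index $i_j$, and one sets $x_j=y_{i_j}$. By (\ref{eq:gap}), $\psi(x_j)<\psi(z_j)$. Consequently, for $j<k\le m+1$, as long as $z_k$ is defined,
$$
 \psi(z_k)\le\psi(x_j)+(k-j)\sigma\le\psi(y_{i_j})+m\sigma ,
$$
so $z_k\notin\ball(K_{i_j},\sigma)$. The indices $i_j$ are therefore distinct, and the procedure stops at some $z_N$ with $N\le m+1$. By adding the inequalities (\ref{eq:step}), and by the choice of $K_i$, $y_i$ and $\sigma$, one finds
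$$
 c\sum_{j=1}^Nd_E(x_{j-1},z_j)\le\psi(x_0)+\eta,\qquad
 \sum_{j=1}^{N-1}d_E(z_j,x_j)\le3\eta,\qquad d_E(z_N,S)\le\eta .
$$
Thus $c\,d_E(x_0,S)\le\psi(x_0)+(1+4c)\eta$, and $\eta$ is arbitrary.
\end{proof}

When $\Delta$ is purely unrectifiable, no assumption on $\Sigma$ is needed. Only the points where the slope actually vanishes matter.

\begin{proposition}\label{pro:pu}
Suppose that (N2) holds, that $N=\{x\in W:\stsl\psi(x)=0\}$ is $\Hm$-null, and that $\Delta$ is $\sigma$-compact and purely unrectifiable. Then $\Delta=\varnothing$.
\end{proposition}

\begin{proof}
Fix $x_0\in W$, $b\in(0,c)$ and $0<r<\dist(x_0,S)$. Let $\psi_r=\psi+\iota(\cdot,\ball(x_0,r))$ and $\rho_0\equiv b$. Write $\Delta\cap\{\|\cdot-x_0\|<r\}$ as a countable union of compact sets $C_k$. The density hypothesis of Lemma \ref{lem:vp} is now checked for $\psi_r$, $\rho_0$ and a fixed $C=C_k$.

Let $g_0\in\U(\rho_0)$ and $\eta>0$. Suppose that $\rho_{j-1}:\V\longrightarrow[2^{1-j}b,b]$ and $g_{j-1}\in\U(\rho_{j-1})$ are given. Lowering $\rho_{j-1}$ to $2^{-j}b$ on $C$ does not change $D_{\rho_{j-1}}$, because $C$ is purely unrectifiable. So Lemma \ref{lem:approx} yields a Borel function $\rho_j$ with $2^{-j}b\le\rho_j\le\rho_{j-1}$, equal to $2^{-j}b$ near $C$, and $g_j\in\U(\rho_j)$ with $\sup|g_j-g_{j-1}|\le2^{-j}\eta$. The uniform limit $g$ of $(g_j)$ belongs to every $\U(\rho_j)$.

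Since $g$ is Lipschitz, $g(N)$ is contained in an open set $O\subseteq\R$ with $|O|<\eta$. Put
$$
 \tilde g(x)=\int_0^{g(x)}\chi_{\R\setminus O}(t)\,dt .
$$
Then $\tilde g$ belongs to every $\U(\rho_j)$, is constant near each point of $N$, and satisfies $\sup|\tilde g-g_0|\le2\eta$. If $x\in C$ minimized $\psi_r+\tilde g$, then (\ref{eq:fermat}) would give $\stsl\psi(x)\le2^{-j}b$ for all $j$. So $x$ would lie in $N$ and be a local minimizer of $\psi$, against (N2). This proves the density.

Lemma \ref{lem:vp}, with $\eta=r^2$, now gives a point $z\in\ball(x_0,r)$ outside all the $C_k$. If $\|z-x_0\|<r$, then $z\in W$ and $\stsl\psi(z)\le b$, so $z$ would lie in some $C_k$. Hence $\|z-x_0\|=r$ and $\psi(x_0)-\psi(z)\ge br-r^2$. Letting $r\to0$ and then $b\to c$ gives $\stsl\psi(x_0)\ge c$.
\end{proof}

The functions $g$ in this proof are versions of the locally flat functions of \cite{AGPP22,Bate20}. The statement itself can be regarded as a counterpart, for slopes of l.s.c. functions, of the Denjoy--Clarkson property of derivatives (see \cite{HMWZ97} for gradients of differentiable functions).

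\section{Lipschitz lower semicontinuity of degenerate variational systems}\label{sec:lsc}

By a {\it displacement function} for $G$ is meant any $\psi:P\times X\longrightarrow[0,+\infty]$ such that $G(p)=\{x:\psi(p,x)=0\}$ for $p$ near $\bar p$. The basic instance is $d[f,F]$. The sets of the preceding subsection associated with $\psi(p,\cdot)$ are denoted by $W_p$, $S_p$, $\Delta_p$ and $\Sigma_p$. Given Borel sets $E_p\subseteq\V$ and $\tau>0$, define
\begin{equation}\label{eq:kappa}
 \kappa=\limsup_{p\to\bar p}\frac{r_{E_p}(\bar x,\tau\,d(p,\bar p))}{d(p,\bar p)}\in[\tau,+\infty].
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be the solution mapping of $(\mathcal{GE}_p)$, let $\bar x\in G(\bar p)$, and let $\psi$ be a displacement function for $G$. Let $\delta,c,\tau>0$. Suppose that:

(i) $X$ is complete;

(ii) for all $p\ne\bar p$ near $\bar p$, the function $\psi(p,\cdot)$ is l.s.c. on $\ball(\bar x,\delta)$;

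(iii) for all such $p$, there is $x_p\in X$ with $d(x_p,\bar x)+\psi(p,x_p)/c<\tau\,d(p,\bar p)$;

(iv) for all such $p$, the function $\psi(p,\cdot)$ is $c$-nondegenerate outside $E_p$ on $\ball(\bar x,\delta)$;

(v) $\kappa<+\infty$.

\noindent Then $G$ is Lipschitz l.s.c. at $(\bar p,\bar x)$, with $\Liplsc G(\bar p,\bar x)\le\kappa$. More precisely, for all $p\ne\bar p$ near $\bar p$,
$$
 \dist(\bar x,G(p))\le r_{E_p}(\bar x,\tau\,d(p,\bar p)).
$$
\end{theorem}

\begin{proof}
Put $t=\tau\,d(p,\bar p)$. By (v), for $p\ne\bar p$ close to $\bar p$ one has $ct\le\delta$ and $r_{E_p}(\bar x,t)<\delta$. Then $\psi(p,x_p)\le\delta$, and Proposition \ref{pro:descent} gives
$$
 d_{E_p}(\bar x,S_p)\le d(\bar x,x_p)+\frac{\psi(p,x_p)}{c}<t .
$$
So some $z\in S_p$ satisfies $d_{E_p}(\bar x,z)<t$, whence $\|z-\bar x\|\le r_{E_p}(\bar x,t)<\delta$. By the definition of $S_p$, it follows that $z\in X$ and $\psi(p,z)=0$.
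\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 2.1]{Uder14}, the function $\psi=d[f,F]$ satisfies (ii) for small $\delta$ (see \cite[Lemma 1.2]{Uder14}). Moreover $\psi(p,\bar x)\le(l_f+l_F)\,d(p,\bar p)$, where $l_f$ and $l_F$ are the constants of the base and of the field. With $c$ as in (\ref{eq:old}), one may take $x_p=\bar x$, $E_p=\varnothing$ and any $\tau>(l_f+l_F)/c$. Then $\kappa=\tau$, and that theorem is recovered with the modulus given by its proof. Notice also that (iii), for some $\tau$, is necessary for Lipschitz lower semicontinuity, as one sees by taking $x_p\in G(p)$.
\end{remark}

The next theorem shows that (v) is the exact condition on the sets $E_p$ and that $\kappa$ is the exact constant.

\begin{theorem}\label{thm:conv}
Let $X=\V$ be a Banach space, $\bar x\in X$ and $c,\tau>0$. Let $(E_p)_{p\in P}$ be any family of Borel subsets of $X$. There is a problem $(\mathcal{GE}_p)$, with $Y=\R$, $F\equiv\{0\}$ and $c$-Lipschitz functions $f(p,\cdot)$, such that:

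(a) $\psi=d[f,F]$ satisfies (i)--(iv) of Theorem \ref{thm:main} for every $\delta>0$, with $x_p=\bar x$;

(b) $G$ is single-valued, $G(\bar p)=\{\bar x\}$, and $\Liplsc G(\bar p,\bar x)=\kappa$.

\noindent Consequently, all variational systems satisfying (i)--(iv) are Lipschitz l.s.c. at $(\bar p,\bar x)$ if and only if $\kappa<+\infty$, and the largest of their moduli is $\kappa$.
\end{theorem}

\begin{proof}
Set $f(\bar p,x)=c\|x-\bar x\|$. For $p\ne\bar p$ put $t=\tau\,d(p,\bar p)$, and choose $z_p$ with
\begin{equation}\label{eq:zp}
 d_{E_p}(\bar x,z_p)<t,\qquad\|z_p-\bar x\|\ge\min\{1,r_{E_p}(\bar x,t)\}-t^2 .
\end{equation}
Let $\gamma:[0,T]\longrightarrow X$ be a curve from $\bar x$ to $z_p$ with length less than $t$ outside $E_p$. By inner regularity there is a compact set $K\subseteq\gamma^{-1}(E_p)$ with $T-|K|<t$. Choose $\epsilon\in(0,c]$ such that $\epsilon|K|+c(T-|K|)<ct$. Let $\rho=\epsilon$ on $C=\gamma(K)$ and $\rho=c$ elsewhere, and define
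$$
 f(p,x)=D_\rho(x,z_p).
$$
This function is $c$-Lipschitz in $x$, vanishes only at $z_p$, and satisfies $f(p,\bar x)<ct$.

Let $x\ne z_p$ and $0<r<\|x-z_p\|$. Take a curve from $x$ to $z_p$ along which the integral of $\rho$ is less than $f(p,x)+r^2$. Its first point $y$ at distance $r$ from $x$ satisfies
$$
 f(p,x)-f(p,y)\ge r\inf_{\ball(x,r)}\rho-r^2 .
$$
So the slope of $f(p,\cdot)$ at $x$ is at least $\epsilon$, and at least $c$ if $x\notin C$. Hence $\Delta_p\subseteq C\subseteq E_p$ and $\Sigma_p=\varnothing$. In view of Remark \ref{rem:nd}(ii), conditions (N1)--(N4) hold. Finally $G(p)=\{z_p\}$, and (\ref{eq:zp}) gives $\Liplsc G(\bar p,\bar x)=\kappa$.
\end{proof}

Two cases in which $\kappa$ is easily estimated are recorded next.

\begin{corollary}\label{cor:easy}
Let $X$ be a closed subset of $\R^n$, let (ii) and (iii) of Theorem \ref{thm:main} hold, and let $m>0$. Suppose that, for $p\ne\bar p$ near $\bar p$, the function $\psi(p,\cdot)$ has no local minimizer in $W_p$.

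(a) If, for all such $p$, $\Hm(\Sigma_p)=0$ and $\Hm_\infty(\Delta_p\cap\gamma)\le m\,d(p,\bar p)$ for every curve $\gamma$, then $\Liplsc G(\bar p,\bar x)\le\tau+m$.

(b) If, for all such $p$, the set $\Delta_p$ is covered by closed convex sets with diameters at most $\alpha_p$ and mutual distances at least $\alpha_p/m$, where $0<\alpha_p\le m\,d(p,\bar p)$, then $\Liplsc G(\bar p,\bar x)\le\tau+m\max\{1,2\tau\}$.
\end{corollary}

\begin{proof}
In (a) take $E_p=\Delta_p$. In (b) let $E_p$ be the union of the covering sets. It is closed, so it contains $\Sigma_p$, and it is $E_p$-null as a countable union of convex sets. In both cases (N4) is automatic, and Theorem \ref{thm:main} applies together with Lemma \ref{lem:reach}.
\end{proof}

\begin{theorem}\label{thm:pu}
Let (i)--(iii) of Theorem \ref{thm:main} hold. Suppose that, for all $p\ne\bar p$ near $\bar p$:

(a) the points of $W_p$ where the slope of $\psi(p,\cdot)$ vanishes form an $\Hm$-null set, and none of them is a local minimizer;

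(b) $\Delta_p$ is purely unrectifiable and $\sigma$-compact (the latter being automatic in finite dimensions).

\noindent Then $\Liplsc G(\bar p,\bar x)\le\tau$.
\end{theorem}

\begin{proof}
By Proposition \ref{pro:pu}, $\Delta_p=\varnothing$. So Theorem \ref{thm:main} applies with $E_p=\varnothing$.
\end{proof}

As its proof shows, Theorem \ref{thm:pu} reduces what has to be verified in (\ref{eq:old}) without enlarging the class of systems that satisfy the slope bound. Theorem \ref{thm:main} does cover new systems.

\begin{example}
Let $P=X=\R^2$, $Y=\R$, $F\equiv\{0\}$ and $\bar p=\bar x=0$. For $p=(\epsilon,y)$ let
$$
 f(p,x)=x_1-\epsilon\sin(x_1/\epsilon)\cos(x_2/\epsilon)-y,
$$
with the middle term omitted if $\epsilon=0$. As $f$ is strictly increasing in $x_1$, every local minimizer of $|f(p,\cdot)|$ is a solution. Take $c=1/4$ and $\tau=5$. At a degenerate point one has $\cos(x_1/\epsilon)\cos(x_2/\epsilon)>3/4$. So $\Delta_p$ is covered by the squares of side $\pi|\epsilon|/2$ centred at the points of $\pi\epsilon\Z^2$, and Corollary \ref{cor:easy}(b) applies.

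On the other hand, the gradient in $x$ vanishes on $2\pi\epsilon\Z^2$, so (\ref{eq:old}) fails. For $y=0$ and fixed $\epsilon\ne0$ one has $G(p)=\{x_1=0\}$ and $f(p,(x_1,0))=O(|x_1|^3)$. Thus no criterion implying a linear error bound for the perturbed problems can apply.

Moreover, the least slope on the circle $\|x\|=r$ tends to $0$ as $\epsilon/r\to0$. Indeed, for $R\ge1$, $i=\lfloor R\rfloor$ and $j=\lfloor\sqrt{R^2-i^2}\rfloor$, the point $(i,j)$ lies within $4/\sqrt R$ of the circle of radius $R$, and one takes $R=r/(2\pi|\epsilon|)$.
\end{example}

\begin{example}
Let $P=(-1,1)$, $X=Y=\R$, $F\equiv\{0\}$ and $\bar p=\bar x=0$. For $p\ne0$ let $O_p$ be a dense open set with $|O_p|\le|p|$, and let $O_0=\varnothing$. Define
$$
 f(p,x)=\int_0^x\big(|p|\chi_{O_p}+\chi_{\R\setminus O_p}\big)(t)\,dt-p .
$$
For $p\ne0$, the slope of $|f(p,\cdot)|$ is at least $|p|$ on $W_p$ and equals $1$ almost everywhere outside $O_p$. So Corollary \ref{cor:easy}(a) applies with $c=m=1$. Here the l.s.c. envelope of the slope equals $|p|$ at every non-solution, so it gives no useful estimate.
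\end{example}

The following example shows that condition (v) reflects the connectivity of the degenerate set rather than its size.

\begin{example}
Let $P=\R$, $X=\R^n$ with $n\ge2$, and $\bar p=0$, $\bar x=0$. Retain each edge of the lattice $\Z^n$ independently with probability $q$, and let $q_c$ be the critical probability of this bond percolation. Let $E$ be the union of $\Z^n$ and the retained edges, and put $E_p=p^2E$. Then, almost surely,
$$
 \kappa<+\infty\quad\hbox{if }q<q_c,\qquad\qquad\kappa=+\infty\quad\hbox{if }q\ge q_c .
$$

To see this, let $T(x)$ be the least number of discarded edges on a lattice path from $0$ to $x\in\Z^n$. Clearly $d_E(0,x)\le T(x)$. Extend $T$ to $E$ as a constant on each retained edge. Distinct components of $E$ are at distance at least $1$, so $T$ is $L$-Lipschitz on $E$ with $L=\sqrt n+1$. It therefore has an $L$-Lipschitz extension to $\R^n$. As $T(E)$ is countable, it follows that $T(x)\le L\,d_E(0,x)$.

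By scaling, $\kappa=\tau\limsup_{t\to\infty}r_E(0,t)/t$. Hence $\kappa$ is finite if and only if $\liminf_{\|x\|\to\infty}T(x)/\|x\|>0$. By the shape theorem and Kesten's theorem on the time constant (see \cite{Kest86}), this lower limit is almost surely positive for $q<q_c$ and almost surely zero for $q\ge q_c$.
\end{example}

Theorem \ref{thm:main} integrates along curves the minorant $c\chi_{\V\setminus E_p}$ of the slope. One might expect a better theorem in which the slope itself is integrated. That statement is false, even for Lipschitz functions in the plane without critical points.

\begin{example}\label{ex:barbs}
Fix $m\ge1$. In the Euclidean plane let $u(x)=x_1+2mx_2$, $e=(1,0)$ and $\Gamma=[0,1]\times\{0\}$. For each $b=j2^{-k}\in(0,1)$ with $j$ odd, consider the segment
$$
 \Gamma_b=\{x:\ u(x)=b,\ b-2^{-k}\le x_1\le b\}.
$$
The set $A=\Gamma\cup\bigcup_b\Gamma_b$ is compact. The function $\phi(x)=1-x_1-mx_2$ equals $1-(x_1+b)/2$ on $\Gamma_b$, so it is positive on $A\setminus\{e\}$. Define
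$$
 w_m(x)=\min_{a\in A}\big[\phi(a)+3m^2\|x-a\|\big].
$$
This Lipschitz function agrees with $\phi$ on $A$, vanishes only at $e$, and has $w_m(0)=1$.

The slope of $w_m$ is $3m^2$ outside $A$. It is at least $1/3$ on $A\setminus\{e\}$, as one sees by moving to the right along $\Gamma$ or $\Gamma_b$. It is at least $m$ on the set $\Gamma'$ of points $(t,0)\in\Gamma$ with $t$ not dyadic. Indeed, such a $t$ has infinitely many binary digits equal to $0$, so $A$ contains points $(t,h)$ with $h>0$ arbitrarily small.

The function $g=\max\{u,\|\cdot\|\}$ is $3m$-Lipschitz and equals $u$ on $A$. So it is $1$-Lipschitz on $\Gamma'$ and takes countably many values on $A\setminus\Gamma'$. On a curve $\gamma$ from $0$ to $x$ it takes all values in $[0,\|x\|]$, and therefore
$$
 \|x\|\le\int_\gamma\big(\chi_{\Gamma'}+3m\chi_{\R^2\setminus A}\big)\le\frac1m\int_\gamma\stsl{w_m}.
$$

Now let $P=[-1,1]$, $F\equiv\{0\}$, $f(0,x)=\|x\|$, and $f(p,x)=|p|\,w_{1/|p|}(x)$ for $p\ne0$. Then $f(p,0)=|p|$. For $p\ne0$ the slope is at least $|p|/3$ at all non-solutions, and
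$$
 \int_\gamma|\nabla_xf|(p,\cdot)\ge\|x\|\qquad\hbox{for every $x$ and every curve $\gamma$ from $0$ to $x$.}
$$
Nevertheless $G(p)=\{e\}$ for all $p\ne0$, so $G$ is not even l.s.c. at $(0,0)$.
\end{example}

\begin{example}
None of (N2), (N3), (N4) can be omitted from Theorem \ref{thm:main}. In each case below, $P=\R$, $\bar p=0$, $F\equiv(-\infty,0]$, $c=1$, $\tau=2$, and $E_p$ is purely unrectifiable, so that $\kappa=2$. All hypotheses but the indicated one hold, and $G$ is not l.s.c. at $(0,\bar x)$.

(N2) Take $X=\R$, $\bar x=0$, $f(p,x)=|x|+|p|$ and $E_p=\{0\}$.

(N3) Let $X=E_p\subseteq\R^2$ be the von Koch arc, with a homeomorphism $\omega:[0,1]\longrightarrow X$. Take $\bar x=\omega(0)$ and $f(p,\omega(t))=|p|(1-t)$. Then $G(p)=\{\omega(1)\}$ for $p\ne0$.

(N4) In $\V=\ell_1$, take $X=E_p=\{x:\ 2^kx_k\in\Z\ \forall k\}$, $\bar x=0$ and $f(p,x)=|p|(1-\sum_kx_k)$. The slope is $|p|$ at all non-solutions, and $\dist(0,G(p))\ge1$ for $p\ne0$. The set $X$ is purely unrectifiable because a curve in $\ell_1$ has speed $\sum_k|\gamma_k'|$ almost everywhere, while each $\gamma_k'$ vanishes almost everywhere on $\gamma^{-1}(X)$.
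\end{example}

\section{Calmness of degenerate variational systems}\label{sec:calm}

Following \cite{Uder14}, calmness is studied through the function
$$
 \psi(x,y)=d(f(\bar p,x),y)+\iota((x,y),\grph F(\bar p,\cdot)).
$$
It is defined on $X\times Y$, which carries the sum or the maximum metric and is embedded in a Banach space $\V$. The sets $W$ and $S$ now refer to this function and to the centre $\bar v=(\bar x,f(\bar p,\bar x))$.

\begin{theorem}\label{thm:calm}
Let $G$ be the solution mapping of $(\mathcal{GE}_p)$, let $\bar x\in G(\bar p)$, and let $\delta,c,\ell_f,\ell_F>0$. Suppose that:

(i) $X$ and $Y$ are complete;

(ii) $\grph F(\bar p,\cdot)\cap\ball(\bar v,\delta)$ is closed and $f(\bar p,\cdot)$ is continuous on $\ball(\bar x,\delta)$;

(iii) for all $(p,x)$ near $(\bar p,\bar x)$,
$$
 F(p,x)\subseteq\ball(F(\bar p,x),\ell_F\,d(p,\bar p)),\qquad d(f(p,x),f(\bar p,x))\le\ell_f\,d(p,\bar p);
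$$

(iv) $\psi$ is $c$-nondegenerate outside a Borel set $E\subseteq\V$ on $\ball(\bar v,\delta)$;

(v) the number
$$
 \theta=\liminf_{W\ni v\to\bar v}\frac{d_E(v,S)}{\dist(v,S)}
$$
is positive, where $\theta=1$ if $\bar v$ is not in the closure of $W$.

\noindent Then $G$ is calm at $(\bar p,\bar x)$ and
$$
 \clm G(\bar p,\bar x)\le\frac{\ell_f+\ell_F}{c\,\theta}.
$$
\end{theorem}

\begin{proof}
By (ii), $\psi$ is l.s.c. on $\ball(\bar v,\delta)$. Fix $\theta'\in(0,\theta)$ and $\ell>\ell_f+\ell_F$. By (v) and Proposition \ref{pro:descent}, there is $r\in(0,\delta/2)$ such that
\begin{equation}\label{eq:eb}
 c\,\theta'\dist(v,S)\le\psi(v)\qquad\hbox{whenever }v\in\ball(\bar v,r),\ \psi(v)\le\delta .
\end{equation}
Since $\psi(\bar v)=0$ and $r<\delta/2$, for such $v$ one has $\dist(v,S)=\dist(v,\{\psi=0\})$.

Let $(p,x)\in\grph G$ be close to $(\bar p,\bar x)$, with $p\ne\bar p$. By (iii) there is $y\in F(\bar p,x)$ with $\psi(x,y)\le\ell\,d(p,\bar p)$. By the continuity of $f(\bar p,\cdot)$, if $(p,x)$ is close enough to $(\bar p,\bar x)$, then (\ref{eq:eb}) applies to $v=(x,y)$. The zeros of $\psi$ project into $G(\bar p)$, so
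$$
 \dist(x,G(\bar p))\le\dist(v,\{\psi=0\})\le\frac{\ell}{c\,\theta'}\,d(p,\bar p).
$$
It remains to let $\theta'\to\theta$ and $\ell\to\ell_f+\ell_F$.
\end{proof}

For $E=\varnothing$ one has $\theta=1$, and \cite[Theorem 3.1]{Uder14} is recovered with its estimate. No converse like Theorem \ref{thm:conv} is claimed for calmness.

\begin{example}
Let $P=X=Y=\R$, $F\equiv\{0\}$, $\bar p=\bar x=0$ and $f(p,x)=\phi(|x|)-p$, where $\phi(t)=t(2+\sqrt2\sin\log t)$ and $\phi(0)=0$. The derivative $\phi'(t)=2+2\sin(\log t+\pi/4)$ is nonnegative and has countably many zeros, which accumulate at $0$. So the slope condition of \cite[Theorem 3.1]{Uder14} fails.

Hypothesis (iv) holds with $c=2$ and $E=\{(x,0):\ x\ne0,\ \phi'(|x|)<2\}$. The set $J=\{t>0:\phi'(t)\ge2\}$ contains an interval and is invariant under multiplication by $e^{2\pi}$. Hence $|J\cap[0,t]|/t$ is bounded away from zero. For small $v\in W$ one has $d_E(v,S)\ge|J\cap[0,\|v\|]|$, so (v) holds as well.
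\end{example}

\section{An application to parametric constrained optimization}\label{sec:opt}

Consider the problems
$$
 \min_{x\in X}\varphi(p,x)\quad\hbox{subject to}\quad h(p,x)\in C, \leqno(\mathcal P_p)
$$
where $\varphi:P\times X\longrightarrow\R$, $h:P\times X\longrightarrow Y$, and $C\subseteq Y$ is closed. Let $R(p)$, $\val(p)$ and $\Argmin(p)$ be the feasible set, the optimal value and the solution set. When $\val(p)$ is finite, put
$$
 \psi(p,x)=\varphi(p,x)-\val(p)+\iota(x,R(p)).
$$
The slope of $\psi(p,\cdot)$ is that of the objective restricted to the feasible set. Condition (N2) then says that nearly optimal local solutions close to $\bar x$ are global. Stationary points of other kinds are allowed.

\begin{proposition}\label{pro:opt}
Let $\bar x\in\Argmin(\bar p)$ and let $\delta,c,l,k,k'>0$. Suppose that $X$ is complete and that, for all $p\ne\bar p$ near $\bar p$:

(i) $\varphi(p,\cdot)$ is l.s.c. and $h(p,\cdot)$ is continuous on $\ball(\bar x,\delta)$;

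(ii) $R(p)\cap\ball(\bar x,l\,d(p,\bar p))\ne\varnothing$;

(iii) $\varphi(p,x)\le\varphi(\bar p,\bar x)+k[d(p,\bar p)+d(x,\bar x)]$ on $\ball(\bar x,\delta)$, and $\val(p)\ge\val(\bar p)-k'd(p,\bar p)$;

(iv) $\psi(p,\cdot)$ is $c$-nondegenerate outside $E_p$ on $\ball(\bar x,\delta)$.

\noindent If the number $\kappa$ in (\ref{eq:kappa}) is finite for some $\tau>l+[k(1+l)+k']/c$, then $\Argmin$ is Lipschitz l.s.c. at $(\bar p,\bar x)$, with modulus at most $\kappa$.
\end{proposition}

\begin{proof}
By (ii) and (iii), $\val$ is finite near $\bar p$. There $\Argmin$ is the variational system with base $(\varphi-\val,h)$ and field $\{0\}\times C$, and $\psi$ is a displacement function for it. By (i), $\psi(p,\cdot)$ is l.s.c. on $\ball(\bar x,\delta)$. For $p$ close to $\bar p$ and $x_p$ in the set appearing in (ii), hypothesis (iii) gives $\psi(p,x_p)\le[k(1+l)+k']\,d(p,\bar p)$. So Theorem \ref{thm:main} applies.
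\end{proof}

\begin{remark}
Hypothesis (ii), for some $l$, is necessary for Lipschitz lower semicontinuity of $\Argmin$. It does not follow from the hypotheses of \cite[Proposition 4.1]{Uder14}, which compare the slope of $\varphi$ with the Lipschitz constant of $h$. Take $P=[-1,1]$, $X=\R^2$, $\bar p=0$, $\bar x=0$, $C=[0,+\infty)$, and
$$
 \varphi(p,x)=3x_1,\qquad h(p,x)=x_1-|p|\max\{1-x_2,0\}.
$$
The slope of $\varphi$ is $3$, the functions $h(p,\cdot)$ are $\sqrt2$-Lipschitz, and $\val\equiv0$, so those hypotheses hold. Yet $\Argmin(p)=\{0\}\times[1,+\infty)$ for $p\ne0$. That proposition therefore needs an additional assumption. Its proof replaces $|\varphi-\val|$ with $\varphi-\val$, which can be negative at infeasible points.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGPP22} R.J. Aliaga, C. Gartland, C. Petitjean and A. Proch\'azka, {\it Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions}, Trans. Amer. Math. Soc. {\bf 375} (2022); arXiv:2103.09370.

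\bibitem{AzeCor04} D. Az\'e and J.-N. Corvellec, {\it Characterizations of error bounds for lower semicontinuous functions on metric spaces}, ESAIM Control Optim. Calc. Var. {\bf 10} (2004), 409--425.

\bibitem{Bate20} D. Bate, {\it Purely unrectifiable metric spaces and perturbations of Lipschitz functions}, Acta Math. {\bf 224} (2020), 1--65.

\bibitem{CiFaKr19} R. Cibulka, M. Fabian and A.Y. Kruger, {\it On semiregularity of mappings}, J. Math. Anal. Appl. {\bf 473} (2019); arXiv:1711.04420.

\bibitem{CorMot08} J.-N. Corvellec and V.V. Motreanu, {\it Nonlinear error bounds for lower semicontinuous functions on metric spaces}, Math. Program. {\bf 114} (2008), 291--319.

\bibitem{CuoKru21} N.D. Cuong and A.Y. Kruger, {\it Uniform regularity of set-valued mappings and stability of implicit multifunctions}, arXiv:2001.07609.

\bibitem{DeGoZi93} R. Deville, G. Godefroy and V. Zizler, {\it A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions}, J. Funct. Anal. {\bf 111} (1993), 197--212.

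\bibitem{DrIoLe15} D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, {\it Curves of descent}, SIAM J. Control Optim. {\bf 53} (2015); arXiv:1212.1231.

\bibitem{GfrOut16} H. Gfrerer and J.V. Outrata, {\it On Lipschitzian properties of implicit multifunctions}, SIAM J. Optim. {\bf 26} (2016); arXiv:1611.08260.

\bibitem{HMWZ97} P. Holick\'y, J. Mal\'y, C.E. Weil and L. Zaj\'{\i}\v cek, {\it A note on the gradient problem}, Real Anal. Exchange {\bf 22} (1996/97), 225--235.

\bibitem{Ioff00} A.D. Ioffe, {\it Metric regularity and subdifferential calculus}, Russian Math. Surveys {\bf 55} (2000), 501--558.

\bibitem{Kest86} H. Kesten, {\it Aspects of first passage percolation}, Lecture Notes in Math. {\bf 1180}, Springer, Berlin, 1986, 125--264.

\bibitem{Krug15} A.Y. Kruger, {\it Error bounds and metric subregularity}, Optimization {\bf 64} (2015); arXiv:1405.1130.

\bibitem{Uder14} A. Uderzo, {\it On Lipschitz semicontinuity properties of variational systems with application to parametric optimization}, J. Optim. Theory Appl. {\bf 162} (2014); arXiv:1305.3459.

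\bibitem{Uder26} A. Uderzo, {\it On Lipschitzian properties of multifunctions defined implicitly by ``split'' feasibility problems}, arXiv:2603.29703.

\end{thebibliography}

\end{document}
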